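\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HH}{\mathbb H}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Op}{\mathcal O_p}

\title{\bf Minimax Estimation of Optimal Functional Filters for Stationary Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal functional filters give a concentrated dynamic Karhunen--Lo\`eve expansion of a functional time series. For $J$ sparsely observed curves with twice differentiable covariances, the available error bound is of larger order than $(\log J/J)^{1/3}$, and its target depends on the data. We show that the true filters can be estimated at the rate $J^{-2/5}$, and that this is optimal. More generally, with $m$ observations per curve and smoothness $\alpha$, the minimax rate for filters of finite length is $(Jm)^{-\alpha/(2\alpha+1)}+J^{-1/2}$. It is attained by an eigenvector method that also recovers the length exactly. For filters of infinite length we find the minimax rate at each lag. It contains the additional term $J^{-1/(2\kappa-2)}$, where $\kappa$ is the order of the maximum that defines the filters. The results allow polynomially decaying dependence, an unknown mean and an unknown design density.
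\end{abstract}

\noindent{\it Keywords:} Functional time series, dynamic functional principal component analysis, optimal functional filter, minimax rate.

\section{Introduction}

A functional time series (FTS) is usually recorded through a few noisy measurements of each curve. Reconstruction and forecasting then rest on a low-dimensional representation estimated from the pooled data. Dynamic functional principal component analysis \citep{PT13,HKH15} supplies the best linear representation in mean square. Its functional filters are the Fourier coefficients of the eigenfunctions of the spectral density operator.

These eigenfunctions carry an arbitrary phase at each frequency, and a poor choice spreads the filters over many lags. \citet{GTH24} choose the phase that maximizes the norm of the largest filter, and call the result the optimal functional filters; see \citet{GTH26} for a multivariate version. They estimate the filters through the spectral density estimator of \citet{RP20}, with lag window $L\to\infty$ and bandwidth $B_f$. For optimal filters that are unique and of finite length, their Theorem~3 bounds the largest error over all lags by
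\begin{equation}\label{old}
\Op\Big(L\sqrt{\log J/(JB_f^2)}+LB_f^2\Big).
\end{equation}

This leaves three questions. First, \eqref{old} is at least of order $L(\log J/J)^{1/3}$, which reflects the cost of estimating surfaces, although each filter is a curve. Second, the error is measured from filters built with the \emph{estimated} phase. No rate is given for the distance to the optimal filters, or for the lags that should vanish. The bounds of \citet[Theorem~4.2]{LQWD25} for dynamic filters likewise use a phase aligned with the estimate, and inherit the uniform error of the spectral density. Third, optimal filters need not have finite length.

For independent curves the first question is well understood. \citet{HMW06} showed that an undersmoothed covariance estimator yields eigenfunctions at a one-dimensional rate, and \citet{YY26} give minimax rates from sparse to dense designs, including diverging indices. These results involve neither a growing number of lags nor an estimated phase.

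In this article we address all three questions. With about $m$ observations per curve and smoothness $\alpha$, put
\[
\rho_J=(Jm)^{-\alpha/(2\alpha+1)}+J^{-1/2}.
\]
Theorem~\ref{finite} estimates the true finite filters at the rate $\rho_J$, with squared errors summed over all lags, and sets the redundant lags exactly to zero. For the design and smoothness behind \eqref{old}, $\rho_J\asymp J^{-2/5}$. Theorem~\ref{general} drops finite length and gives the rate $\rho_J+J^{-1/(2\kappa-2)}$ at each lag. Theorem~\ref{lower} shows that both rates are minimax. Our estimators differ from that of \citet{GTH24}, and we need fourth moments; Section~\ref{theory} compares the assumptions.

Several ideas are borrowed. Undersmoothing comes from \citet{HMW06}. Proposition~\ref{dual}(a) is a version of the duality between $L^1$ principal components and unimodular maximization \citep{TMP17}. The eigenvector in Theorem~\ref{toeplitz} is a frequency-domain analog of the subspace method for blind channel identification \citep{MDCM95}. The exponent $1/(2\kappa-2)$ is familiar for M-estimators with flat criteria \citep[Theorem~5.52]{vdV98} and for smeary means \citep{EH19}.

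Section~\ref{framework} characterizes the filters, Section~\ref{estimation} defines the estimators, Section~\ref{theory} states their rates, and Section~\ref{discussion} discusses what remains open. All proofs are in the Supplementary Material, which follows the references.

\section{A Projection Framework for Functional Filters}\label{framework}

Let $\HH=L^2([0,1],\mathbb R)$. The inner product on its complexification is conjugate linear in the first argument. A kernel $c$ acts by $(cv)(s)=\int c(t,s)v(t)\dd t$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. Let $\lambda$ be the uniform probability on the circle $[-\pi,\pi]$. For a function $g$ of the frequency $\omega$, write
\[
g_l=\int g(\omega)e^{-\ii l\omega}\dd\lambda,\qquad \|g\|_2^2=\int\|g(\omega)\|^2\dd\lambda .
\]

Let $\{X_j;j\in\mathbb Z\}$ be a stationary FTS with mean $\mu$ and auto-covariances $c_h(t,s)=\Cov\{X_{j+h}(t),X_j(s)\}$. Its spectral density operator, without the customary factor $1/(2\pi)$, is $f(\omega)=\sum_hc_he^{\ii h\omega}$, with eigenvalues $\eta_1(\omega)\ge\eta_2(\omega)\ge\cdots$. We fix a component $k$ and omit it from the notation. We suppose that $\eta=\eta_k$ is simple, with eigenprojection $P(\omega)$. This projection does not depend on a phase, and $P(-\omega)=\overline{P(\omega)}$.

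\subsection{Optimal Functional Filters}

A \emph{filter} is a square-summable sequence $\Phi=\{\phi_l;l\in\mathbb Z\}$ in $\HH$, identified with $\Phi(\omega)=\sum_l\phi_le^{\ii l\omega}$. It is \emph{valid} if $\Phi(\omega)$ is a unit vector in the range of $P(\omega)$ for almost every $\omega$. Following \citet{GTH24}, we maximize $\sup_l\|\phi_l\|$ over valid filters and shift the largest term to lag zero. Thus a valid filter is \emph{optimal} if it maximizes $\|\phi_0\|$. Define
\[
G(v)=2\int\|P(\omega)v\|\dd\lambda-\|v\|^2,\qquad v\in\HH .
\]

\begin{proposition}[Dual Form of the Phase Problem]\label{dual}
\textnormal{(a)} The function $G$ attains its maximum. A valid filter $\Phi$ is optimal if and only if $Pv=\|Pv\|\Phi$ almost everywhere for some maximizer $v$ of $G$, and then $\phi_0=v$.

\textnormal{(b)} If $P$ is continuously differentiable and an optimal filter satisfies $\sum_l\|\phi_l\|<\infty$, then $\min_\omega\|P(\omega)\phi_0\|>0$.
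\end{proposition}

\citet{HKH15} fix the phase by a reference curve. By (a), the optimal filter uses its own central term as that curve.

\subsection{Filters of Finite Length}

Let $\HH_n$ be the space of filters supported on $\{0,\dots,n\}$, and let $T_n=(P_{l-l'})_{0\le l,l'\le n}$. This block Toeplitz operator on $\HH_n$ has quadratic form $\Theta\mapsto\|P\Theta\|_2^2$. Hence $0\le T_n\le I$, and its trace is $n+1$.

\begin{theorem}[Finite Filters as Eigenvectors]\label{toeplitz}
Let $\Phi\in\HH_n$ be valid, with $\|\phi_0\|,\|\phi_n\|\ge c_0>0$. There is $\delta>0$, depending only on $c_0$ and $n$, such that:
\begin{itemize}
\item[\textnormal{(a)}] $T_n\Phi=\Phi$, and $T_n\le(1-\delta)I$ on the orthogonal complement of $\Phi$;
\item[\textnormal{(b)}] $\|T_{n'}\|\le1-\delta$ for $0\le n'<n$.
\end{itemize}
\end{theorem}

\paragraph*{Remark} The gap $\delta$ exists even when the maximum of $G$ is flat. For orthonormal $e_1,e_2,e_3\in\HH$, let $P(\omega)$ project onto
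\[
\Phi(\omega)=3^{-1/2}\big(e_1+\sqrt2\,\ii\sin\omega\;e_2+\sqrt2\,e^{3\ii\omega}\cos\omega\;e_3\big).
\]
The three coordinates have disjoint frequencies, so Cauchy--Schwarz gives $G(v)\le2\|v\|/\sqrt3-\|v\|^2\le1/3$. Equality forces the trigonometric polynomial $\langle\Phi(\omega),v\rangle$ to have constant modulus. It is then a monomial, and $v=\pm e_1/\sqrt3$. So $\pm\Phi$ are the only optimal filters. However,
\[
G\{(e_1\cos\theta+e_2\sin\theta)/\sqrt3\}=\tfrac23\int(1-\sin^2\theta\cos2\omega)^{1/2}\dd\lambda-\tfrac13=\tfrac13-\tfrac{\theta^4}{24}+O(\theta^6).
\]
Uniqueness and finite length therefore do not give a quadratic maximum. This is why we estimate finite filters through $T_n$.

\section{Estimation}\label{estimation}

The data are the times $t_{jz}\in[0,1]$ and the values
\[
Y_{jz}=X_j(t_{jz})+\tau_{jz},\qquad j=1,\dots,J,\quad z=1,\dots,N_j .
\]
For $D$ a power of two, let $V_D$ be the space of piecewise polynomials of degree less than $\alpha$ on $D$ equal intervals. Let $\Pi_D$ be the orthogonal projection onto $V_D$. We work at a fine resolution $M$, and smooth to a resolution $D\le M$ only in the last step.

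\subsection{Estimation of Mean Function and Spectral Density}

Let $\hat\mu$ minimize $\sum_jN_j^{-1}\sum_z\{Y_{jz}-v(t_{jz})\}^2$ over $v\in V_M$. For $0\le h\le L$, let $\hat r_h$ minimize
\[
\sum_{j=1}^{J-h}\operatorname*{ave}_{z,z'}\big\{Y_{(j+h)z}Y_{jz'}-r(t_{(j+h)z},t_{jz'})\big\}^2
\]
over $r\in V_M\otimes V_M$, taking the solution of least norm. The average runs over all pairs, with $z\ne z'$ if $h=0$, and an empty average is zero. Put
\begin{equation}\label{fhat}
\hat c_h=\hat r_h-\hat\mu\otimes\hat\mu,\qquad \hat c_{-h}=\hat c_h^*,\qquad \hat f(\omega)=\sum_{|h|\le L}\hat c_he^{\ii h\omega}.
\end{equation}
Let $\hat P(\omega)$ project onto the $k$th eigenfunction of $\hat f(\omega)$. Ties are broken measurably, with $\hat P(-\omega)=\overline{\hat P(\omega)}$.

\subsection{Estimation of Optimal Functional Filters}

Define $\hat G$ and $\hat T_n$ by putting $\hat P$ in place of $P$. Algorithm~\ref{algo} has one rule for finite filters and one for general filters.

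\begin{algorithm}[ht]
\caption{Estimation of Optimal Functional Filters}\label{algo}
Compute $\hat P$ from \eqref{fhat}, and obtain $\check\Phi=\{\check\phi_l\}$ by one of the next two rules\;
\textbf{Rule F}: let $\hat n$ be the least $n\le J$ with $\|\hat T_n\|\ge1-J^{-1/4}$, or $0$ if there is none. Take a unit leading eigenvector of $\hat T_{\hat n}$ and shift its largest term to lag zero\;
\textbf{Rule G}: take an optimal filter for $\hat P$, so that $\check\phi_0$ maximizes $\hat G$\;
\textbf{Output}: $\hat\Phi=\{\hat\phi_l\}$, where $\hat\phi_l=\Pi_D\check\phi_l$.
\end{algorithm}

With $b$ the decay exponent in Assumption~\ref{dep} below, we take
\begin{equation}\label{tuning}
M\asymp J^{1/(2\alpha)},\qquad L\asymp J^{1/(2b)},\qquad D\asymp\min\{(Jm)^{1/(2\alpha+1)},M\}.
\end{equation}

\section{Statistical Optimality}\label{theory}

Fix constants $0<c_0<1<C_0$ and exponents $\alpha,b>1$ with $1/\alpha+1/b<1$. In numerical bounds, $c_0$ always denotes this constant. The integer $m\ge1$ may depend on $J$ in any way.

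\begin{assumption}[Serial dependence]\label{dep}
The series is strictly stationary with finite fourth moments. For every $h\ge0$, $\sup_{t,s}|c_h(t,s)|\le C_0(1+h)^{-b}$ and
\[
\sum_{j\in\mathbb Z}\sup_{t_1,\dots,t_4}\big|\Cov\{X_{j+h}(t_1)X_j(t_2),X_h(t_3)X_0(t_4)\}\big|\le C_0 .
\]
\end{assumption}

\begin{assumption}[Observation scheme]\label{obs}
The families $\{N_j\}$, $\{t_{jz}\}$ and $\{\tau_{jz}\}$ are each i.i.d., and are independent of one another and of $\{X_j\}$. We have $N_j\ge m$, $\E N_j\le C_0m$ and $\mathbb P(N_j\ge2)\ge c_0$. The density of $t_{jz}$ takes values in $[c_0,C_0]$, $\E\tau_{jz}=0$ and $\E\tau_{jz}^2\le C_0$.
\end{assumption}

\begin{assumption}[Smoothness and eigengap]\label{smooth}
The functions $\mu$ and $c_h$, $h\in\mathbb Z$, have H\"older norms of order $\alpha$ at most $C_0$. Also $|\eta_k(\omega)-\eta_{k'}(\omega)|\ge c_0$ for all $\omega$ and $k'\ne k$.
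\end{assumption}

In addition, we impose one of the following two conditions.

\begin{assumption}[Finite filters]\label{fin}
The optimal filter $\Phi$ is unique up to sign. It has first and last nonzero terms, at lags $l_-$ and $l_+$, with norms at least $c_0$ and $l_+-l_-\le C_0$. Also $\|\phi_0\|\ge\|\phi_l\|+c_0$ for $l\ne0$.
\end{assumption}

\begin{assumption}[Maximum of order $\kappa\ge2$]\label{margin}
A maximizer $\phi_0$ of $G$ satisfies $\min_\omega\|P(\omega)\phi_0\|\ge c_0$, and $G(\phi_0)-G(v)\ge c_0\min_\pm\|v\pm\phi_0\|^\kappa$ whenever $\|v\|\le1$.
\end{assumption}

Every model satisfying the uniqueness and finiteness condition of \citet[Assumption~5]{GTH24} satisfies Assumption~\ref{fin} for some constants. Indeed, a tie $\|\phi_l\|=\|\phi_0\|$ would make a shift of $\Phi$ another optimal filter. Assumption~\ref{margin} allows infinite length, and makes $\Phi=P\phi_0/\|P\phi_0\|$ unique up to sign. By Proposition~\ref{dual}(b), its first part holds for some $c_0$ whenever $b>2$ and the filter is summable. Assumption~\ref{obs} with $m=1$ covers the bounded designs of \citet{GTH24}, provided that curves with two observations occur.

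\begin{proposition}[Strong Mixing]\label{mixing}
Let $\{X_j\}$ be strictly stationary with strong mixing coefficients $O(h^{-\beta})$ and $\sup_t\E|X_0(t)|^s<\infty$. If $s>4$ and $\beta>s/(s-4)$, then Assumption~\ref{dep} holds with $b=\beta(1-2/s)$ and some $C_0$.
\end{proposition}

The bandwidth condition for \eqref{old} requires $\beta>4(s-1)/(s-2)$. For $s\ge5$ this implies $\beta>s/(s-4)$ and $b>3$. So $\alpha=2$, which corresponds to the bias term $B_f^2$, is allowed. The bound \eqref{old} is stated for $s>2$; we do not treat series without fourth moments.

Let $\mathcal P_{\rm F}$ be the class of models satisfying Assumptions~\ref{dep}--\ref{fin}. Let $\mathcal P_\kappa$ be the class satisfying Assumptions~\ref{dep}--\ref{smooth} and~\ref{margin}.

\begin{theorem}[Rate for Finite Filters]\label{finite}
Use Rule F with \eqref{tuning}. Uniformly over $\mathcal P_{\rm F}$,
\[
\min_\pm\Big(\sum_{l\in\mathbb Z}\|\hat\phi_l\pm\phi_l\|^2\Big)^{1/2}=\Op\big((Jm)^{-\alpha/(2\alpha+1)}+J^{-1/2}\big).
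\]
With probability tending to one, $\hat n=l_+-l_-$ and $\hat\phi_l=0$ for all $l\notin[l_-,l_+]$.
\end{theorem}

For $\alpha=2$ and bounded $m$, this replaces \eqref{old} by $J^{-2/5}$, in a stronger norm and for the true optimal filter. The rate is parametric once $m\gtrsim J^{1/(2\alpha)}$.

\begin{theorem}[Rate for General Filters]\label{general}
Use Rule G with \eqref{tuning}, and put $\rho_{J,\kappa}=\rho_J+J^{-1/(2\kappa-2)}$. There is a random sign $\varsigma$ such that
\[
\lim_{A\to\infty}\limsup_{J\to\infty}\ \sup_{\mathcal P_\kappa}\ \sup_{l\in\mathbb Z}\mathbb P\big(\|\varsigma\hat\phi_l-\phi_l\|>A\rho_{J,\kappa}\big)=0 .
\]
If $\kappa\ge3$, then also $\|\varsigma\hat\Phi-\Phi\|_2=\Op(\rho_{J,\kappa})$ uniformly over $\mathcal P_\kappa$.
\end{theorem}

\begin{theorem}[Minimax Lower Bounds]\label{lower}
Let $\kappa\ge2$ be an even integer. Let $c_0$ be small enough and $C_0$ large enough, depending on $\alpha,b,k,\kappa$. There is $c>0$ such that, for $(\mathcal P,\rho)=(\mathcal P_{\rm F},\rho_J)$ and for $(\mathcal P,\rho)=(\mathcal P_\kappa,\rho_{J,\kappa})$,
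\[
\liminf_{J\to\infty}\ \inf_{\hat v}\ \sup_{\mathcal P}\mathbb P\big(\min_\pm\|\hat v\pm\phi_0\|\ge c\rho\big)>0,
\]
where the infimum is over all estimators.
\end{theorem}

\paragraph*{Remark} Theorem~\ref{lower} concerns one lag, so it also applies to the maximum and the sum over lags. For finite filters, and at each lag when $\kappa=2$, neither the lag window nor the phase affects the rate. For even $\kappa\ge4$ the phase determines the rate, and denser sampling does not improve it.

\section{Discussion}\label{discussion}

Finite optimal filters can be estimated at the same rate as a fixed eigenfunction of independent curves. The reason is that a filter averages over frequency. Its first-order error is a summable combination of single-lag errors, and the lag window enters only at second order.

Some questions remain. For infinite filters with $\kappa=2$, we have the sharp rate at each lag but not for the maximum over lags. Rule G needs a global maximizer of a nonconcave function, whereas Rule F needs only least squares, integration and eigendecompositions. Finally, the tuning \eqref{tuning} uses $\alpha$ and $b$, and we have not studied adaptation or finite-sample performance.

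\begin{thebibliography}{99}\small
\bibitem[Davis and Kahan(1970)]{DK70} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46.
\bibitem[Davydov(1968)]{D68} Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.}, 13:691--696.
\bibitem[Eltzner and Huckemann(2019)]{EH19} Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.}, 47:3360--3381.
\bibitem[Guo et al.(2024)]{GTH24} Guo, Z., Tan, J., and Huang, H. (2024). A unified principal component analysis for stationary functional time series. arXiv:2408.02343.
\bibitem[Guo et al.(2026)]{GTH26} Guo, Z., Tan, J., and Huang, H. (2026). A frequency-domain approach for integrating multiple functional time series. arXiv:2603.22719.
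\bibitem[Hall et al.(2006)]{HMW06} Hall, P., M\"uller, H.-G., and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.}, 34:1493--1517.
\bibitem[H\"ormann et al.(2015)]{HKH15} H\"ormann, S., Kidzi\'nski, \L., and Hallin, M. (2015). Dynamic functional principal components. \emph{J. R. Stat. Soc. B}, 77:319--348.
\bibitem[Li et al.(2025)]{LQWD25} Li, B., Qiao, X., Wu, W., and Dette, H. (2025). Convergence of covariance and spectral density estimates for high-dimensional functional time series. arXiv:2512.13310.
\bibitem[Moulines et al.(1995)]{MDCM95} Moulines, E., Duhamel, P., Cardoso, J.-F., and Mayrargue, S. (1995). Subspace methods for the blind identification of multichannel FIR filters. \emph{IEEE Trans. Signal Process.}, 43:516--525.
\bibitem[Panaretos and Tavakoli(2013)]{PT13} Panaretos, V. M. and Tavakoli, S. (2013). Cram\'er--Karhunen--Lo\`eve representation and harmonic principal component analysis of functional time series. \emph{Stochastic Process. Appl.}, 123:2779--2807.
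\bibitem[Rub\'in and Panaretos(2020)]{RP20} Rub\'in, T. and Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. \emph{Electron. J. Stat.}, 14:1137--1210.
\bibitem[Tsagkarakis et al.(2017)]{TMP17} Tsagkarakis, N., Markopoulos, P. P., and Pados, D. A. (2017). L1-norm principal-component analysis of complex data. arXiv:1708.01249.
\bibitem[Tsybakov(2009)]{T09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van der Vaart(1998)]{vdV98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Yan and Yao(2026)]{YY26} Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\end{thebibliography}

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

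Positive constants $c,C$ depend only on $c_0,C_0,\alpha,b,k,\kappa$ and the constants in \eqref{tuning}. We take $J$ large throughout.

\subsection{Proof of Proposition~\ref{dual}}

(a) We have $G(0)=0$ and $G(v)<0$ for $\|v\|>2$. Since $P(\omega)$ has rank one, dominated convergence shows that $\int\|Pv\|\dd\lambda$ is weakly sequentially continuous. The norm is weakly lower semicontinuous, so $G$ has a maximizer.

For valid $\Phi$ and $v\in\HH$, consider
\[
2\langle\phi_0,v\rangle-\|v\|^2=2\int\operatorname{Re}\langle\Phi(\omega),v\rangle\dd\lambda-\|v\|^2 .
\]
Its maximum over $v$ is $\|\phi_0\|^2$, attained only at $v=\phi_0$. Its maximum over $\Phi$ is $G(v)$, attained exactly when $Pv=\|Pv\|\Phi$ almost everywhere. Such a $\Phi$ exists: take $Pv/\|Pv\|$ where $Pv\ne0$, and any valid filter elsewhere. Maximizing in the two orders proves (a).

(b) Put $g=\|P\phi_0\|$. By continuity, $P\phi_0=g\Phi$ everywhere. Suppose $g(\omega_0)=0$. The right and left derivatives of $P\phi_0$ at $\omega_0$ are a nonnegative and a nonpositive multiple of $\Phi(\omega_0)$. They agree, so $g(\omega)=o(|\omega-\omega_0|)$. Choose $v\in\HH$ with $P(\omega_0)v\ne0$. Since $\|y+y'\|+\|y-y'\|\ge2\max(\|y\|,\|y'\|)$, for $t>0$ we have
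\[
0\ge G(\phi_0+tv)+G(\phi_0-tv)-2G(\phi_0)\ge4\int(t\|Pv\|-g)_+\dd\lambda-2t^2\|v\|^2 .
\]
For any fixed $A$ and small $t$, the integrand is at least $t\|P(\omega_0)v\|/2$ on $|\omega-\omega_0|\le At$. Taking $A$ large gives a contradiction. \qed

\subsection{Proof of Theorem~\ref{toeplitz}}

Since $P\Phi=\Phi$, we have $T_n\Phi=\Phi$. Take a unit vector $\Theta\in\HH_n$. Put $q(\omega)=\langle\Phi(\omega),\Theta(\omega)\rangle$ and $R=q\Phi-\Theta$. Then $\|R\|_2^2=1-\|P\Theta\|_2^2$, and $q_i=0$ for $|i|>n$. For $1\le i\le n$,
\[
R_{n+i}=\sum_{i'=i}^nq_{i'}\phi_{n+i-i'},\qquad R_{-i}=\sum_{i'=i}^nq_{-i'}\phi_{i'-i}.
\]
Hence $c_0|q_{\pm i}|\le\|R\|_2+\sum_{i'>i}|q_{\pm i'}|$. Downward induction on $i$ gives
\[
\|\Theta-q_0\Phi\|_2\le\|R\|_2+\sum_{i\ne0}|q_i|\le C_1\|R\|_2,\qquad C_1=C_1(c_0,n).
\]
Here $q_0$ is the inner product of $\Phi$ and $\Theta$ in $\HH_n$, so the left side is $(1-q_0^2)^{1/2}$. If $\Theta\perp\Phi$, then $q_0=0$. If $\Theta\in\HH_{n-1}$, then $q_0^2\le1-\|\phi_n\|^2\le1-c_0^2$. Both claims follow with $\delta=(c_0/C_1)^2$. \qed

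\subsection{Proof of Proposition~\ref{mixing}}

The inequality of \citet{D68} states that $|\Cov(Z,Z')|\le C\alpha_*^{1-1/p-1/p'}\|Z\|_{L^p}\|Z'\|_{L^{p'}}$, where $\alpha_*$ is the strong mixing coefficient between $Z$ and $Z'$ and $1/p+1/p'<1$. Taking $p=p'=s$ bounds $c_h$.

Put $a_j=(1+|j|)^{-\beta(1-4/s)}$, which is summable. By the same inequality and H\"older's, factorizing the expectation of a product of at most four values of $X$ across a time gap $j$ costs $O(a_j)$. For $j\ge h$, the covariance in Assumption~\ref{dep} is therefore $O(a_{j-h})$. For $0\le j<h$, the times $0,j,h,j+h$ have gaps $j,h-j,j$. Both terms of the covariance then equal the product of the four means up to $O(a_j+a_{h-j})$. Negative $j$ follow by stationarity. Summing over $j$ gives a bound free of $h$. \qed

\subsection{Errors of the Auto-covariances}

Put $\Delta=\hat f-f$. We say that an operator $U$ has \emph{size} $a$ in each of three cases:
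\[
\|U\|_{\HS}\le a;\qquad U=\Pi_D\text{ and }a=(1+D/m)^{1/2};\qquad U=I\text{ and }a=M^{1/2}.
\]
In each case $\|U\|\le a$. A vector $v$ is treated as a rank-one operator of size $\|v\|$. Let $\epsilon_h=J^{-1/2}$ for $|h|\le L$ and $\epsilon_h=|h|^{-b}$ otherwise. By \eqref{tuning},
\begin{equation}\label{eps}
\sup_h\epsilon_h\le\frac C{\sqrt J},\qquad\sum_h\epsilon_h\le\frac{CL}{\sqrt J},\qquad\sum_h\epsilon_h^2\le\frac{CL}J,\qquad\zeta_J:=\Big(\frac{LM}{\sqrt J}\Big)^{1/2}\to0 .
\end{equation}
We write $\E_\Omega Z=\E(Z1_\Omega)$.

\begin{lemma}\label{cov}
Under Assumptions~\ref{dep}--\ref{smooth} there is an event $\Omega$, with probability tending to one uniformly, on which $\sup_\omega\|\Delta(\omega)\|\le\zeta_J$. Moreover, for all $h$ and all nonrandom $U,U'$ of sizes $a,a'$,
\begin{equation}\label{covbound}
\E_\Omega\|U\Delta_hU'\|_{\HS}^2\le C(aa'\epsilon_h)^2 .
\end{equation}
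\end{lemma}

\begin{proof}
For $|h|>L$ we have $\Delta_h=-c_h$, and \eqref{covbound} is immediate. By taking adjoints we may assume $0\le h\le L$.

\emph{Design.} Let $\QQ_{jh}$ be the empirical distribution of the pairs $(t_{(j+h)z},t_{jz'})$ in the $j$th average, or zero if there are none. Let $\QQ_h=(J-h)^{-1}\sum_j\QQ_{jh}$. The density of $\E\QQ_h$ lies in $[c,C]$. In the orthonormal local Legendre basis of $V_M\otimes V_M$, the Gram matrix of $\QQ_h$ has $M^2$ diagonal blocks of fixed size. Each entry is an average of variables whose absolute values and second moments are at most $CM^2$. They are independent if $h=0$. If $h>0$, they are independent within each parity class of $\lfloor j/h\rfloor$. Bernstein's inequality and a union bound give
\begin{equation}\label{gram}
c\|r\|^2\le\int r^2\dd\QQ_h\le C\|r\|^2,\qquad r\in V_M\otimes V_M,\quad0\le h\le L,
\end{equation}
except with probability $CLM^2e^{-cJ/M^2}$. This tends to zero because $\alpha>1$. Here and in the rest of this proof, norms of kernels are $L^2$ norms. Let $\Omega_0$ be the event that \eqref{gram} and its one-dimensional analog hold. It depends only on the design.

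\emph{Bias.} Put $r_h=c_h+\mu\otimes\mu$. On $\Omega_0$, the conditional mean $\bar r_h$ of $\hat r_h$ given the design is the $L^2(\QQ_h)$ projection of $r_h$. Taylor expansion on each cell gives $r^\circ\in V_M\otimes V_M$ with $\sup|r_h-r^\circ|\le CM^{-\alpha}$. By \eqref{gram}, $\|\bar r_h-r^\circ\|\le CM^{-\alpha}$. Hence $\|\bar r_h-r_h\|\le CJ^{-1/2}$.

\emph{Variance.} Fix $v,w\in\HH$. Let $v^\sharp$ equal $M^{1/2}\|v1_A\|$ on each of the $M$ intervals $A$, so that $\|v^\sharp\|=\|v\|$. Define $W\in V_M\otimes V_M$ by $\int Wr\dd\QQ_h=\langle v\otimes w,r\rangle$ for all $r\in V_M\otimes V_M$. Taking $r=W1_{A\times A'}$ and using \eqref{gram} gives $\|W1_{A\times A'}\|\le C\|v1_A\|\|w1_{A'}\|$. Equivalence of norms on polynomials then gives $|W|\le Cv^\sharp\otimes w^\sharp$. By the normal equations,
\[
\langle v\otimes w,\hat r_h\rangle=\frac1{J-h}\sum_j\operatorname*{ave}_{z,z'}W(t_{(j+h)z},t_{jz'})Y_{(j+h)z}Y_{jz'} .
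\]
Given the design, each product $Y_{(j+h)z}Y_{jz'}$ has bounded variance, since its two errors are distinct. If $j-j'\notin\{0,\pm h\}$, products indexed by $j$ and $j'$ have the same covariance as the corresponding products of $X$. By Assumption~\ref{dep}, the conditional variance is thus at most
\[
CJ^{-2}\sum_j\Big(\int v^\sharp\otimes w^\sharp\dd\QQ_{jh}\Big)^2 .
\]
Each square has expectation at most $C\Lambda(v)\Lambda(w)$, where $\Lambda(v)=\|v^\sharp\|_{L^1}^2+\|v\|^2/m$. For $h>0$ this follows from independence. For $h=0$, expand the square. The proportions of terms with one and with two shared indices are at most $C/m$ and $C/m^2$, and mixed terms are bounded using $\langle v^\sharp,w^\sharp\rangle\le\|v\|\|w\|$. Therefore
\[
\E_{\Omega_0}|\langle v\otimes w,\hat r_h-\bar r_h\rangle|^2\le C\Lambda(v)\Lambda(w)/J .
\]
This extends to complex $v,w$ by taking real and imaginary parts.

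We sum this bound over orthonormal bases $\{e_i\}$. If $\|U\|_{\HS}\le a$, then $\sum_i\Lambda(U^*e_i)\le2a^2$. If $U=\Pi_D$, use the local Legendre basis of $V_D$, whose $O(D)$ elements have $\Lambda\le1/D+1/m$. If $U=I$, replace it by $\Pi_M$, since $\hat r_h-\bar r_h\in V_M\otimes V_M$. The same applies to $U'$. Together with the bias, this gives $\E_{\Omega_0}\|U(\hat r_h-r_h)U'\|_{\HS}^2\le C(aa')^2/J$.

\emph{Mean.} The same argument in one variable, using $\sum_h\sup|c_h|\le C$, gives $\E_{\Omega_0}\|U(\hat\mu-\mu)\|^2\le Ca^2/J$. So $\Omega_1=\Omega_0\cap\{\|\hat\mu-\mu\|\le1\}$ has probability tending to one. The identity $\hat\mu\otimes\hat\mu-\mu\otimes\mu=(\hat\mu-\mu)\otimes\hat\mu+\mu\otimes(\hat\mu-\mu)$ now yields \eqref{covbound} on $\Omega_1$. In particular $\E_{\Omega_1}\sum_h\|\Delta_h\|_{\HS}\le C\zeta_J^2$. By Markov's inequality we may take $\Omega=\Omega_1\cap\{\sum_h\|\Delta_h\|_{\HS}\le\zeta_J\}$.
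\end{proof}

\subsection{Errors of the Eigenfunctions}

Let the model belong to $\mathcal P_{\rm F}$ or $\mathcal P_\kappa$, and write $\psi(\omega)=\Phi(\omega)$ for its optimal filter. We use the bounds of Weyl and of \citet{DK70}. If an eigenvalue is simple with gap $c$, a self-adjoint perturbation $E$ moves it by at most $\|E\|$ and moves its projection by at most $C\|E\|/c$. The reduced resolvent
\[
S=(\eta I-f+P)^{-1}-P
\]
satisfies $\|S\|\le C$, $S\psi=0$ and $S(\eta I-f)=I-P$. Hence $S=\eta^{-1}I+K$, where $K=\eta^{-1}(Sf-P)$ is Hilbert--Schmidt.

Call a function $g$ with values in a Hilbert space \emph{regular} if $\|g(\omega)\|\le C$ and
\[
\|g(\omega)-g(\omega')\|\le C\big(\|f(\omega)-f(\omega')\|_{\HS}+|e^{\ii\omega}-e^{\ii\omega'}|\big).
\]
The perturbation bounds and the resolvent identity show that $1/\eta$, $P$ and $K$ are regular, the last two in Hilbert--Schmidt norm. So is $\psi$, which is either a trigonometric polynomial of bounded degree or $P\phi_0/\|P\phi_0\|$.

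Fix $1/2<\gamma<\min(1,b-1/2)$. Parseval's identity gives
\[
\int\!\!\int_{-\pi}^\pi\|g(\omega+u)-g(\omega)\|^2|u|^{-1-2\gamma}\dd u\dd\lambda\asymp\sum_l|l|^{2\gamma}\|g_l\|^2 .
\]
The right side is bounded for $f$ and for $e^{\ii\omega}$. Hence every regular $g$ has $\sum_l(1+|l|)^{2\gamma}\|g_l\|^2\le C$, and so $\sum_l\|g_l\|\le C$. For a function $y$ of $\omega$, define
\[
[y]_l=\Big\{\sum_i(1+|i-l|)^{-2\gamma}\|y_i\|^2\Big\}^{1/2}.
\]
If $g$ is regular and one of $g,y$ is scalar, Cauchy--Schwarz gives
\begin{equation}\label{mult}
\|y_l\|\le[y]_l\le C\int\|y\|\dd\lambda,\qquad\|(gy)_l\|\le C[y]_l .
\end{equation}

We also need the bias of the final projection. We have $\psi=f\psi/\eta$, the function $\psi/\eta$ is regular, and $\|(I-\Pi_D)c_h\|_{\HS}\le C\min(D^{-\alpha},|h|^{-b})$. Therefore
\begin{equation}\label{bias}
\sup_l\|(I-\Pi_D)\phi_l\|\le CD^{-\alpha}\le C\rho_J,\qquad\|(I-\Pi_D)\psi\|_2^2\le CL\rho_J^2\le CJ^{-1/2},
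\end{equation}
where the last step uses $\rho_J^2\le CM/J$.

\begin{lemma}\label{eig}
On $\Omega$, $\hat P(\omega)$ projects onto $\psi(\omega)+x(\omega)$, where $x(\omega)\perp\psi(\omega)$ and $\|x(\omega)\|\le C\zeta_J$. For every nonrandom $U$ of size $a$ and every $l$,
\[
\E_\Omega\|x\|_2^2\le CJ^{-1/2},\qquad\E_\Omega[Ux]_l\le CaJ^{-1/2}.
\]
In particular, $\E_\Omega[\Pi_Dx]_l\le C\rho_J$.
\end{lemma}

\begin{proof}
On $\Omega$, the $k$th eigenvalue $\hat\eta$ of $\hat f$ satisfies $|\hat\eta-\eta|\le\zeta_J$, and $\|\hat P-P\|\le C\zeta_J$. This gives $x$. Applying $S$ and $\langle\psi,\cdot\rangle$ to $(f+\Delta)(\psi+x)=\hat\eta(\psi+x)$ yields
\[
x=S\Delta\psi+S\Delta x-(\hat\eta-\eta)Sx,\qquad\hat\eta-\eta=\langle\Delta\psi,\psi+x\rangle .
\]
Since $\zeta_J\to0$, we obtain $\|x\|+|\hat\eta-\eta|\le C\|\Delta\psi\|$, and then
\begin{equation}\label{rem}
\|U(x-S\Delta\psi)\|\le C\|US\Delta\|_{\HS}\|\Delta\psi\|+Ca\|\Delta\psi\|^2 .
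\end{equation}

Now $(US\Delta\psi)_l=\sum_{i,i'}US_i\Delta_{l-i-i'}\phi_{i'}$. Here $US_i=(1/\eta)_iU+UK_i$, and $UK_i$ has size $a\|K_i\|_{\HS}$. The sequences $|(1/\eta)_i|$, $\|K_i\|_{\HS}$ and $\|\phi_i\|$ have bounded sums. Minkowski's inequality, Lemma~\ref{cov} and \eqref{eps} therefore give
\[
\sup_l\E_\Omega\|(US\Delta\psi)_l\|^2\le Ca^2/J,\qquad\text{so}\qquad\E_\Omega[US\Delta\psi]_l\le CaJ^{-1/2}.
\]
Expanding $\psi$ and $S$ in the same way, and using Parseval's identity for $\Delta$, gives
\[
\E_\Omega\|\Delta\psi\|_2^2\le CM\sum_h\epsilon_h^2,\qquad\E_\Omega\int\|US\Delta\|_{\HS}^2\dd\lambda\le Ca^2M\sum_h\epsilon_h^2 .
\]
By \eqref{eps}, $M\sum_h\epsilon_h^2\le CJ^{-1/2}$. This bounds $\E_\Omega\|x\|_2^2$. By Cauchy--Schwarz, it also bounds the expected integral of \eqref{rem} by $CaJ^{-1/2}$. Now apply \eqref{mult}.
\end{proof}

\subsection{Proof of Theorem~\ref{finite}}

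Put $n=l_+-l_-$. Shift $\psi$ and $x$ so that $\Phi\in\HH_n$; Lemma~\ref{eig} is unaffected. Work on $\Omega$, where $\|\hat P-P\|\le\|x\|$ at each frequency. A unit vector $\Theta\in\HH_n$ has $\|\Theta(\omega)\|^2\le n+1$. Hence
\[
\max_{n'\le n}\|\hat T_{n'}-T_{n'}\|\le C\|x\|_2=\Op(J^{-1/4}),\qquad1-\|\hat P\psi\|_2^2\le\|x\|_2^2=\Op(J^{-1/2}).
\]
The second bound shows that $n$ passes the test in Rule F with probability tending to one. The first bound and Theorem~\ref{toeplitz}(b) show that no $n'<n$ does. So $\mathbb P(\hat n=n)\to1$.

Put $E=\hat T_n-T_n$, and let $S'$ be the reduced resolvent of $T_n$ at the eigenvalue $1$. Theorem~\ref{toeplitz}(a) gives $\|S'\|\le C$. Since $S'-I=S'T_n-\Phi\otimes\Phi$ and $\|T_n\|_{\HS}^2\le n+1$, the blocks $K'_{ll'}$ of $S'-I$ are nonrandom operators of size $C$. When $\|E\|$ is small, the calculation leading to \eqref{rem} shows that the unit leading eigenvector of $\hat T_n$ is, up to sign,
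\[
\check\Phi=\Phi+S'E\Phi+O(\|E\|^2).
\]
The vector $E\Phi$ consists of the Fourier coefficients $0,\dots,n$ of
\[
(\hat P-P)\psi=\frac{\psi+x}{1+\|x\|^2}-\psi=x+O(\|x\|^2).
\]
For $0\le l\le n$, Lemma~\ref{eig} thus gives
\[
\|\Pi_D(\check\phi_l-\phi_l)\|\le\|\Pi_Dx_l\|+\sum_{l'=0}^n\|K'_{ll'}x_{l'}\|+C\|x\|_2^2=\Op(\rho_J).
\]
Also $\|\check\Phi-\Phi\|_2=\Op(J^{-1/4})$. By Assumption~\ref{fin}, the largest terms of $\check\Phi$ and $\Phi$ then lie at the same lag with probability tending to one, so Rule F applies the correct shift. Adding \eqref{bias} over the $n+1$ lags completes the proof. \qed

\subsection{Proof of Theorem~\ref{general}}

\emph{Localization.} Work on $\Omega$ and put $\check v=\check\phi_0$, so $\|\check v\|\le1$. On the unit ball, $|\hat G-G|\le C\zeta_J$. By Assumption~\ref{margin}, we may choose the sign of $\check\Phi$ so that $\|\check v-\phi_0\|\le C\zeta_J^{1/\kappa}$.

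Let $\mathcal N=\{v\in\HH:\|v-\phi_0\|\le c_0/2\}$. For $v\in\mathcal N$, the function $g_v=\langle\psi,v\rangle$ has real part at least $c_0/2$. So $1/g_v$ and $\sigma_v=g_v/|g_v|$ are regular, uniformly in $v$. Define
\[
\Gamma(v)=Pv/\|Pv\|=\sigma_v\psi,\qquad\hat\Gamma(v)=\hat Pv/\|\hat Pv\| .
\]
By Proposition~\ref{dual}, $\Phi=\Gamma(\phi_0)$ and $\check\Phi=\hat\Gamma(\check v)$. On $\mathcal N$, the gradients of $G$ and $\hat G$ are $2\{\Gamma(v)_0-v\}$ and $2\{\hat\Gamma(v)_0-v\}$. Taylor expansion in $x$ gives, uniformly in $\omega$ and $v\in\mathcal N$,
\begin{equation}\label{taylor}
\hat\Gamma(v)-\Gamma(v)=\sigma_vx+\ii\sigma_v\psi\operatorname{Im}\{\langle x,v\rangle/g_v\}+O(\|x\|^2).
\end{equation}

\emph{A weaker norm.} Let $B=(\int P\dd\lambda)^{1/2}$. Then $\|B\|_{\HS}=1$ and $\|By\|^2=\int|\langle\psi,y\rangle|^2\dd\lambda$. Consequently, for $v,v'\in\mathcal N$ and scalar functions $g$,
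\begin{equation}\label{weak}
\|\Gamma(v)-\Gamma(v')\|_2=\|\sigma_v-\sigma_{v'}\|_2\le C\|B(v-v')\|,\qquad|\langle y,(g\psi)_0\rangle|\le\|By\|\,\|g\|_2 .
\end{equation}
Split $\check v-\phi_0=d+z$, where
\[
d=\Gamma(\check v)_0-\phi_0=\{(\sigma_{\check v}-1)\psi\}_0,\qquad z=\hat\Gamma(\check v)_0-\Gamma(\check v)_0 .
\]
Both vectors are real. By \eqref{taylor}, $\|z\|\le C\|x\|_2$, so both tend to zero. For $0\le t\le1$ put $v_t=\phi_0+td$. Then $v_t$ and $v_t+z$ lie in $\mathcal N$.

We have $v_t=(g\psi)_0$ with $|g|\le1$. So $\|v_t\|\le1$, and \eqref{weak} gives $|\langle x_i,v_t\rangle|\le\|Bx_i\|$. Also $\int|\langle x,z\rangle|\dd\lambda\le C\|x\|_2^2$. In \eqref{taylor}, write the imaginary part as a difference of conjugates and apply \eqref{mult}. For $U\in\{B,\Pi_D\}$ this gives
\begin{equation}\label{key}
\big\|U\{\hat\Gamma(v_t+z)-\Gamma(v_t+z)\}_l\big\|\le C\big([Ux]_l+[Bx]_l+[Bx]_{-l}+\|x\|_2^2\big).
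\end{equation}
Put $\varepsilon=[Bx]_0+\|x\|_2^2$. By Lemma~\ref{eig}, $\varepsilon\le1$ and $\E_\Omega\varepsilon\le CJ^{-1/2}$. Taking $U=B$, $l=0$ and $t=1$ in \eqref{key} gives $\|Bz\|\le C\varepsilon$.

\emph{Comparison.} Since $\check v=v_1+z$ maximizes $\hat G$, we have $\hat G(v_1+z)\ge\hat G(v_0+z)$. Hence
\begin{align*}
c_0\|d\|^\kappa\le G(v_0)-G(v_1)&\le\{\hat G(v_1+z)-\hat G(v_0+z)\}-\{G(v_1)-G(v_0)\}\\
&=2\int_0^1\langle y_t,d\rangle\dd t,
\end{align*}
where $y_t=\hat\Gamma(v_t+z)_0-\Gamma(v_t)_0-z$. By \eqref{weak}, \eqref{key} and the bound on $Bz$, we have $\|By_t\|\le C\varepsilon$. By \eqref{weak} again,
\[
|\langle y_t,d\rangle|\le\|By_t\|\,\|\sigma_{\check v}-1\|_2\le C\varepsilon\|B(d+z)\|\le C\varepsilon(\|d\|+\varepsilon).
\]
So either $\|d\|\le\varepsilon$ or $\|d\|^{\kappa-1}\le C\varepsilon$. In both cases
\[
\|\Gamma(\check v)-\Phi\|_2\le C\|B(d+z)\|\le C\varepsilon^{1/(\kappa-1)} .
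\]

Combine this with \eqref{key} for $U=\Pi_D$ and $t=1$. Lemma~\ref{eig}, Jensen's inequality and \eqref{bias} give $\sup_l\E_\Omega\|\hat\phi_l-\phi_l\|\le C\rho_{J,\kappa}$. Markov's inequality proves the first claim. Finally, \eqref{taylor} and \eqref{bias} give
\[
\|\hat\Phi-\Phi\|_2\le C\big(\|x\|_2+\varepsilon^{1/(\kappa-1)}+J^{-1/4}\big),
\]
which is $\Op(J^{-1/(2\kappa-2)})$ when $\kappa\ge3$. \qed

\subsection{Proof of Theorem~\ref{lower}}

We use two facts \citep[Theorems~2.2 and~2.5]{T09}. Consider models whose targets are pairwise at least $2\rho$ apart in a semi-distance. The minimax probability of an error at least $\rho$ is bounded away from zero in either of these cases:
\begin{itemize}
\item there are two models, with bounded Kullback--Leibler divergence;
\item there are $N+1\ge3$ models, with pairwise divergences at most $(\log N)/10$.
\end{itemize}

Take $N_j=2m$, uniform times and standard normal errors. Choose $k+1$ smooth orthonormal functions $e_1,\dots,e_{k+1}$ supported in $[1/2,1]$. To each process below, add independent Gaussian white noise of variance $i$ along $e_i$, for $3\le i\le k+1$. This makes the leading component of that process the $k$th, and does not increase divergences. For centered Gaussian series, the second part of Assumption~\ref{dep} follows from the first by Isserlis' formula.

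If $P$ is the constant projection onto a unit vector $\varphi\in\HH$, then $G(v)=1-\min_\pm\|v\pm\varphi\|^2$. Assumptions~\ref{fin} and~\ref{margin} then both hold, with $\phi_0=\varphi$.

\emph{Step 1: the nonparametric term.} This is the usual construction for independent curves. Let $H=\lceil(Jm)^{1/(2\alpha+1)}\rceil$, and let $\chi\ne0$ be smooth and supported in $(0,1)$. For $\vartheta\in\{\pm1\}^H$ and a small constant $a>0$, put
\[
\varphi_\vartheta(t)=a_0e_1(t)+aH^{-\alpha}\sum_{i=1}^H\vartheta_i\chi(2Ht-i+1),
\]
where $a_0>0$ makes the norm one. These functions have bounded H\"older norms. Let $X_j=\xi_j\varphi_\vartheta$ with i.i.d.\ standard normal $\xi_j$. For $H\ge8$ there are more than $2^{H/8}$ sign vectors at pairwise Hamming distance at least $H/8$ \citep[Lemma~2.9]{T09}. Their targets are at least $caH^{-\alpha}$ apart, also up to sign. Even if the $\xi_j$ are revealed, the divergence is $Jm\|\varphi_\vartheta-\varphi_{\vartheta'}\|^2\le Ca^2H$. For small $a$ this gives the lower bound $(Jm)^{-\alpha/(2\alpha+1)}$ in both classes.

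\emph{Step 2: the parametric term.} Consider Gaussian series in the span of $e_1,e_2$ with spectral density $I_2+P(\omega)$. The covariance matrix $\Sigma$ of $J$ consecutive coordinate vectors has eigenvalues in $[1,2]$. For two such models, even with fully observed curves, the divergence is at most
\begin{equation}\label{KL}
C\|\Sigma-\Sigma'\|_{\HS}^2\le CJ\int\|P-P'\|_{\HS}^2\dd\lambda .
\end{equation}
Two constant real projections at angle $J^{-1/2}$ give the lower bound $J^{-1/2}$ in both classes.

\emph{Step 3: prescribing the criterion.} We build $P$ by running along a fixed curve of projections at variable speed. For a unit vector $\mathbf n\in\mathbb R^3$, define the rank-one projection
\[
Q(\mathbf n)=\frac12\begin{pmatrix}1+n_1&n_2-\ii n_3\\n_2+\ii n_3&1-n_1\end{pmatrix}.
\]
With $u_\theta=e_1\cos\theta+e_2\sin\theta$, we have $\|Q(\mathbf n)u_\theta\|^2=(1+n_1\cos2\theta+n_2\sin2\theta)/2$.

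For $0<r<1$ and $\varrho=2r/(1+r^2)$, put
\[
A(u)=\{(1+\varrho\cos u)/2\}^{1/2}=\{2(1+r^2)\}^{-1/2}\,|1+re^{\ii u}| .
\]
By the binomial series, the $i$th Fourier coefficient of $|1+re^{\ii u}|$ is $\binom{1/2}{|i|}r^{|i|}+O(r^{|i|+2})$. Fix $r$ so small that these coefficients are nonzero for $|i|\le\kappa/2$.

Choose a smooth curve $\mathbf n(s)$, $0\le s\le\pi$, on the unit sphere with three properties. It avoids $(-1,0,0)$, it equals $(1,0,0)$ near both ends, and on $[\pi/4,3\pi/4]$ it equals $(\varrho\cos8s,\varrho\sin8s,\sqrt{1-\varrho^2})$. For a weight $w$, put
\[
F_w(\theta)=\int_0^\pi\|Q\{\mathbf n(s)\}u_\theta\|\,w(s)\dd s .
\]

Let $\mathcal T$ be the space of real trigonometric polynomials in $2\theta$ of degree at most $\kappa/2$. For $p\in\mathcal T$ there is a unique trigonometric polynomial $q$ of degree at most $\kappa/2$ with $\int_0^{2\pi}A(2\theta-u)q(u)\dd u=p(\theta)$. Take a smooth $\varpi\ge0$, supported in $(2\pi,6\pi)$, whose translates by $2\pi\mathbb Z$ sum to one. Set $w_p(s)=8\varpi(8s)q(8s)$. Then $w_p$ is linear in $p$ and $F_{w_p}=p$. Moreover $w_p\ge0$ when $p$ is close to the constant $1$, and $\int w_p=0$ when $p=\sin2\theta$.

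The function $F_1$, for the weight $w\equiv1$, is smooth near $\theta=0$ because $n_1>-1$. A Vandermonde system gives $p_1\in\mathcal T$ with the same derivatives of orders $0,\dots,\kappa$ at zero. Thus $|F_1-p_1|\le C|\sin\theta|^{\kappa+1}$. Fix a small $a>0$, and then a much smaller $a'>0$. For small $\delta\ge0$, define
\[
w^\delta=a'+w_p,\qquad p=1-a\sin^\kappa\theta-a'p_1+\delta\sin2\theta .
\]
Then $w^\delta\ge a'$, the integral $Z=\int_0^\pi w^\delta$ does not depend on $\delta$, and
\[
F_{w^\delta}(\theta)=1-a\sin^\kappa\theta+a'(F_1-p_1)(\theta)+\delta\sin2\theta,\qquad F_{w^0}(\theta)\le1-\tfrac a2\sin^\kappa\theta .
\]

Let $s_\delta$ be the inverse of $s\mapsto\pi Z^{-1}\int_0^sw^\delta$. Put $P^\delta(\omega)=Q\{\mathbf n(s_\delta(\omega))\}$ on $[0,\pi]$, and extend it by conjugation. It is constant and real near $0$ and $\pi$, so it is jointly smooth in $\delta$ and $\omega$ on the circle. The Gaussian models with spectral density $I_2+P^\delta$ therefore satisfy Assumptions~\ref{dep}--\ref{smooth} uniformly, and $\|P^\delta-P^0\|_{\HS}\le C\delta$. A change of variables gives
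\[
\bar F(\theta):=\int\|P^\delta u_\theta\|\dd\lambda=F_{w^\delta}(\theta)/Z .
\]

\emph{Step 4: the order of the maximum.} Near $\theta=0$, use the coordinate $y=\sin2\theta$. Then $F_{w^\delta}=1+\delta y-R(y)$, where $R$ is smooth, free of $\delta$, and $R(y)=a2^{-\kappa}y^\kappa+O(|y|^{\kappa+1})$. So $R''(y)\asymp y^{\kappa-2}$ on a fixed neighborhood of zero. On the rest of $[-\pi/2,\pi/2]$, $F_{w^\delta}\le1-c$ for small $\delta$. Hence the maximizer $\theta_\delta$ corresponds to the solution of $R'(y_\delta)=\delta$, and $\theta_\delta\asymp\delta^{1/(\kappa-1)}$. In the neighborhood, the drop from the maximum is
\[
(y-y_\delta)^2\int_0^1(1-t)R''\{y_\delta+t(y-y_\delta)\}\dd t\ge c|y-y_\delta|^\kappa,
\]
because $\inf_{u\in\mathbb R}\int_0^1(1-t)(u+t)^{\kappa-2}\dd t>0$. Thus $\bar F(\theta_\delta)-\bar F(\theta)\ge c|\theta-\theta_\delta|^\kappa$ for all $|\theta|\le\pi/2$.

Up to sign, any $v$ in the unit ball is $tu_\theta+v'$, with $0\le t\le1$, $|\theta|\le\pi/2$ and $v'\perp e_1,e_2$. Then
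\[
G(v)=\bar F(\theta)^2-\{t-\bar F(\theta)\}^2-\|v'\|^2 .
\]
So $\phi_0=\bar F(\theta_\delta)u_{\theta_\delta}$, with $\bar F(\theta_\delta)\ge1/Z$. Since $\bar F$ is $1$-Lipschitz and takes values in $[0,1]$,
\[
\|v-\phi_0\|\le\|v'\|+|t-\bar F(\theta)|+2|\theta-\theta_\delta| .
\]
It follows that $G(\phi_0)-G(v)\ge c\|v-\phi_0\|^\kappa$. Also $\|P^\delta\phi_0\|\ge c$, because $n_1$ stays away from $-1$ and $\theta_\delta$ is small. So Assumption~\ref{margin} holds uniformly in $\delta$.

The models with $\delta=0$ and $\delta=J^{-1/2}$ thus lie in $\mathcal P_\kappa$. Their divergence is bounded by \eqref{KL}, and their targets are at least $cJ^{-1/(2\kappa-2)}$ apart, also up to sign. Taking the largest of the applicable lower bounds proves the theorem. \qed

\end{document}
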